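# How Fast Do Physics-Informed Neural Networks Generalize? Sharp Bounds in Tree-Like Barron Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Jagtap, Karniadakis and Kawaguchi bounded the generalization gap of a multi-layer physics-informed neural network (PINN) for a second-order equation by $B^3C(h,K)\log n/\sqrt n$. Here $B$ is the tree-like Barron norm of the solution, $K$ bounds the coefficients, $n$ is the sample size, and the constant depends on the width $h$. For linear equations of any order $k$ in dimension $d$, we prove that a sufficiently wide regularized PINN of depth $L$ has test loss at most of order $K^2B^2L^k\log(2d)\log^3n/n$. The constant depends only on $k$. We then show that, in high dimension and for polynomially many samples, the minimax test loss is of exact order $K^2B^2L^{k-1}\min\{1,L\log d/n\}$. The minimax rate is determined, more generally, for arbitrary bounds on the row norms of the layers. We also sharpen the posterior spectral-norm bound and revise the resulting comparison between PINNs and extended PINNs (XPINNs).

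## 1 Introduction

A PINN [2] solves a partial differential equation (PDE) by fitting a network to the equation and the boundary data at finitely many points. An XPINN [3] splits the domain and fits one network to each piece. In both cases one wants to know how large the loss is away from the training points. Hu, Jagtap, Karniadakis and Kawaguchi [1] gave two answers for multi-layer networks: a prior bound in terms of the tree-like Barron norm of the solution, and a posterior bound in terms of the trained weights. Both decay like $\log n/\sqrt n$, both are cubic in the relevant norm, and neither comes with a lower bound. The prior bound also has an unspecified dependence on the width, which must grow for the training loss to vanish.

Faster rates have since been proved in other settings. Lu et al. [5] obtained minimax rates over Sobolev classes, with exponents that deteriorate with the dimension. For two-layer $\mathrm{ReLU}^2$ networks and spectral Barron solutions, Xu, Li and Huang [6] proved the rate $n^{-(3d+2)/(6d+2)}\log n$, whose exponent tends to $1/2$ and whose prefactor is polynomial in $d$. Andre-Sloan et al. [7] gave norm-based bounds for two-layer PINNs, and Hashimoto and Iwata [8] treated deep networks with a mollified residual. To our knowledge, the optimal dependence on sample size, depth and dimension was not known for deep norm-constrained PINNs.

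We determine this dependence for the sine and tanh activations used in [1]. There are three main results.

1. **Prior bound (Theorem 3.1).** The regularized PINN has test loss $O(K^2B^2L^k\log(2d)\log^3n/n)$ once it is wide enough. The bound does not grow with the width, and it requires neither truncation of the network nor continuity of the coefficients.
2. **Posterior bound (Theorem 3.2).** If $P_l$ is the product of the norms of the first $l$ layers, each derivative costs a factor $\sqrt Q$, where $Q=3+\sum_{l<L}P_l^2$. In spectral norms, this replaces the factor $L^2P_L^3$ of [1] by $P_LQ$.
3. **Optimality (Theorem 3.3).** Under row-norm constraints, in high dimension, the minimax test loss is $K^2P_L^2Q^{k-1}\min\{1,Q\log d/n\}$ up to constants. The lower bound holds for every solver, although the data are noiseless.

Section 2 fixes the setting. Section 3 states the results, and Section 4 applies them to domain decomposition. Proofs are in Appendices A–D. Appendix E discusses related work and the origin of the tools.

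## 2 Preliminaries

We write $\nabla^jv$ for the tensor of $j$-th partial derivatives, indexed by $[d]^j$. On tensors, $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the entrywise norms, and $\|\cdot\|$ is the Euclidean norm of a vector. For a matrix, $\|W\|_2$ is the spectral norm, $\|W\|_{1,\infty}$ is the largest $\ell_1$ norm of a row, and $\|W\|_{2,1}$ is the sum of the Euclidean norms of the rows.

Sums and products of function classes are formed by choosing one element from each class. The absolutely convex hull is denoted by aconv. Unless stated otherwise, $C,c>0$ depend only on the order $k$ of the PDE.

### 2.1 PDE Problem

On $\Omega=(-1,1)^d$ we consider
$$\mathcal Lu^*=f\ \text{ in }\Omega,\qquad u^*=g\ \text{ on }\partial\Omega,\tag{1}$$
with $f$ and $g$ bounded.

### 2.2 PINN and XPINN

The sample $S$ consists of $n_r\ge3$ uniform points $x_{r,i}\in\Omega$ and $n_b\ge3$ uniform points $x_{b,i}\in\partial\Omega$, all independent. The training losses of a function $u$ are
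$$R_{S\cap\Omega}=\frac1{n_r}\sum_i|(\mathcal Lu-f)(x_{r,i})|^2,\qquad R_{S\cap\partial\Omega}=\frac1{n_b}\sum_i|(u-g)(x_{b,i})|^2.$$
Replacing the averages by expectations gives the test losses $R_{D\cap\Omega}$ and $R_{D\cap\partial\Omega}$. The sums of the two parts are $R_S$ and $R_D$.

An XPINN uses disjoint nonempty open sets $\Omega_1,\dots,\Omega_{N_D}$ that cover $\Omega$ up to a null set. It has one network on each, and the networks are coupled by interface penalties. As in [1], these penalties are not part of the test loss.

### 2.3 Neural Networks

Throughout, $\sigma\in\{\sin,\tanh\}$ and $L\ge2$. A network is
$$u_\theta(x)=W^L\sigma\big(W^{L-1}\cdots\sigma(W^1\bar x)\big),\qquad \bar x=(x,1),$$
where $W^l\in\mathbb R^{m_l\times m_{l-1}}$, $m_0=d+1$ and $m_L=1$. Its width is $h=\max_lm_l$. We call it *normalized* if $\|W^l\|_{1,\infty}\le1$ for all $l<L$.

For a profile $M=(M_1,\dots,M_L)$ of positive numbers, put
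$$P_l=\prod_{i\le l}M_i,\qquad Q_l=3+\sum_{i=1}^lP_i^2,\qquad P=P_L,\qquad Q=Q_{L-1}.\tag{2}$$

**Definition 2.1 (Norm-Constrained Networks).** Let
$$\mathcal N_1=\{x\mapsto w\cdot\bar x:\|w\|_1\le M_1\},\qquad \mathcal N_{l+1}=M_{l+1}\operatorname{aconv}\sigma(\mathcal N_l).$$
Thus $\mathcal N_L$ consists of the depth-$L$ networks of arbitrary widths with $\|W^l\|_{1,\infty}\le M_l$. Its uniform closure on $\overline\Omega$ is denoted by $\mathcal U_M$.

Lemma 3.1 bounds the derivatives of each order on $\mathcal N_L$. By the Arzelà–Ascoli theorem, $\mathcal U_M$ is therefore compact in every $C^j(\overline\Omega)$, and $\mathcal N_L$ is dense in it.

### 2.4 Generalized Barron Space

**Definition 2.2 (Tree-Like Function Space).** The space $\mathcal W^L(\Omega)$ is the normed space with closed unit ball $\mathcal U_{(1,\dots,1)}$. For a subdomain, $\|u\|_{\mathcal W^L(\Omega_i)}$ is the least norm of an element of $\mathcal W^L(\Omega)$ that equals $u$ on $\Omega_i$.

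In [1], following [9], the space is built by integrating $\sigma(v)$ against signed measures on the unit ball of the previous level, starting from affine functions with the $\ell_1$ norm. An integral against a measure of total variation at most one lies in the closed absolutely convex hull of the integrands. Hence our norm is at most that one, and our upper bounds hold under either definition. The ball of radius $B$ is $\mathcal U_{(1,\dots,1,B)}$, for which $P=B$ and $Q=L+2$.

**Theorem 2.1 (Approximation of Tree-Like Functions).** Let $\mathcal L$ satisfy Assumption 3.1 below, let $\mu,\mu'$ be probability measures on $\overline\Omega$, and let $B=\|u\|_{\mathcal W^L(\Omega)}<\infty$. For every integer $m\ge1$ there is a normalized network with widths $m_l=m^{L-l}$ and $\|W^L\|_{1,\infty}\le B$ such that
$$\|\mathcal L(u_\theta-u)\|^2_{L^2(\mu)}+\|u_\theta-u\|^2_{L^2(\mu')}\le\frac{CK^2B^2L^k}{m}.$$

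This is the counterpart of [1, Theorem 2.3] for operators of every order, with a constant independent of $d$.

## 3 Theory

**Assumption 3.1 (Boundedness of $\mathcal L$).** For some $k\ge1$ and $K\ge1$,
$$\mathcal Lu=\sum_{j=0}^k\langle A_j(x),\nabla^ju\rangle,$$
where the $A_j$ are measurable and $\|A_j(x)\|_\infty\le K$ on $\overline\Omega$.

Assumption 3.1 of [1] is the case $k=2$ with symmetric, Lipschitz coefficients.

### 3.1 A Prior Generalization Bound (Theorem 3.1)

The statement of [1, Theorem 3.1] penalizes the path norm. Its proof normalizes the hidden layers and penalizes $\|W^L\|_{1,\infty}$. We analyze the estimator used in that proof.

**Theorem 3.1 (Prior bound).** Let Assumption 3.1 hold and let $B=\|u^*\|_{\mathcal W^L(\Omega)}<\infty$. Fix an integer $m\ge1$, hidden widths $m_l\ge m^{L-l}$, and $\lambda\ge K^2L^k/m$. Let $\theta^*$ minimize $R_S(\theta)+\lambda\|W^L\|_{1,\infty}^2$ over normalized networks. For $\delta\in(0,1)$ put
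$$\varepsilon(n)=\frac{\log(2d)\log^3n+\log(1/\delta)}{n}.$$
Then $R_S(\theta^*)\le C\lambda B^2$, and with probability at least $1-\delta$,
$$\begin{aligned}\sqrt{R_{D\cap\partial\Omega}(\theta^*)}&\le\sqrt{R_{S\cap\partial\Omega}(\theta^*)}+CB\sqrt{\varepsilon(n_b)},\\ \sqrt{R_{D\cap\Omega}(\theta^*)}&\le\sqrt{R_{S\cap\Omega}(\theta^*)}+CKBL^{k/2}\sqrt{\varepsilon(n_r)}.\end{aligned}\tag{3}$$
In particular, for $\lambda=K^2L^k/m$,
$$R_D(\theta^*)\le CB^2\Big[\varepsilon(n_b)+K^2L^k\Big(\frac1m+\varepsilon(n_r)\Big)\Big].\tag{4}$$

The statistical terms do not involve the widths. One can therefore take $m\ge n_r$, and the whole test loss then decays like $1/n$ up to logarithms.

### 3.2 A Posterior Generalization Bound (Theorem 3.2)

For a class $\mathcal F$ and points $S=\{x_i\}_{i=1}^n$, let $\operatorname{Rad}(\mathcal F;S)=\mathbb E\sup_{\phi\in\mathcal F}\frac1n\sum_i\epsilon_i\phi(x_i)$, where the $\epsilon_i$ are independent uniform signs. We need a weighted Gaussian version.

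**Definition 3.1 (Gaussian Complexity).** With $\xi_i$ independent standard Gaussians, let
$$\Gamma(\mathcal F)=\sup\Big\{\mathbb E\sup_{\phi\in\mathcal F}\sum_{i=1}^n\xi_i\alpha_i\phi(x_i):\ n\ge1,\ x_i\in\overline\Omega,\ \|\alpha\|\le1\Big\}.$$

Jensen's inequality gives $\operatorname{Rad}(\mathcal F;S)\le\sqrt{\pi/2}\,\Gamma(\mathcal F)/\sqrt n$ for every $S$.

**Lemma 3.1 (Differentiated Networks, Row Norms).** For every profile $M$, $v\in\mathcal U_M$, $x\in\overline\Omega$ and $j\ge0$,
$$\|\nabla^jv(x)\|_1\le C_jPQ^{(j-1)/2},\tag{5}$$
where $C_j$ depends only on $j$. Under Assumption 3.1,
$$\Gamma(\mathcal U_M)\le P\sqrt{2\log(2d+2)},\qquad\Gamma(\mathcal L\,\mathcal U_M)\le CKPQ^{k/2}\sqrt{\log(2d)}.\tag{6}$$

For $k=2$ and a tree-like ball, the Rademacher complexity is thus at most $CKBL\sqrt{\log(2d)/n}$. This replaces $B^3C(h,K)\log n/\sqrt n$ in [1].

**Lemma 3.2 (Differentiated Networks, Spectral Norms).** Let $k=2$ and $\kappa=\max_j\sup_x\|A_j(x)\|_F$, so that $\kappa\le dK$. Let $\mathcal F$ be the class of networks of given widths with $\|W^l\|_2\le M_l$ and $\|W^l\|_{2,1}\le M_lN_l$, where $N_l\ge1$. Put $\bar N=(\sum_lN_l^{2/3})^{3/2}$. Then $|\mathcal Lu|\le C\kappa P\sqrt{dQ}$ for $u\in\mathcal F$, and for any $n\ge3$ points,
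$$\operatorname{Rad}(\mathcal L\mathcal F;S)\le C\kappa PQ\,\bar N\,\frac{\sqrt{d\log(2h^2)}\,\log n}{\sqrt n}.$$

The leading term of [1, Lemma 3.2] has the same form, with $dK(L^2-1)P^3$ in place of $\kappa PQ$. If all $M_l\ge1$, then $Q\le(L+2)P_{L-1}^2$, so the gain is at least of order $LM_L^2$. If all $M_l\ge2$, it is at least of order $L^2M_L^2$. For the Laplacian there is a further gain of $\sqrt d$.

**Theorem 3.2 (Posterior bound).** Let Assumption 3.1 hold. For positive integers $M_l,N_l$ put
$$\delta(M)=\frac{\delta}{\prod_lM_l(M_l+1)},\qquad\delta(M,N)=\frac{\delta(M)}{\prod_lN_l(N_l+1)}.$$
Each of the following statements holds with probability at least $1-\delta$, simultaneously for all such integers and all networks satisfying the constraints.

(a) If $\|W^l\|_{1,\infty}\le M_l$, with arbitrary widths, then
$$\sqrt{R_{D\cap\Omega}}\le\sqrt{R_{S\cap\Omega}}+CKPQ^{k/2}\sqrt{\frac{\log(2d)\log^3n_r}{n_r}}+C\big(KPQ^{\frac{k-1}2}+\|f\|_\infty\big)\sqrt{\frac{\log(n_r/\delta(M))}{n_r}}.$$

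(b) The inequality in (a) holds for the boundary losses, with $(k,K,f,n_r)$ replaced by $(0,1,g,n_b)$.

(c) If $k=2$, the widths are fixed, $\|W^l\|_2\le M_l$ and $\|W^l\|_{2,1}\le M_lN_l$, then
$$\sqrt{R_{D\cap\Omega}}\le\sqrt{R_{S\cap\Omega}}+C\kappa PQ\bar N\sqrt{\frac{d\log(2h^2)\log^5n_r}{n_r}}+C\big(\kappa P\sqrt{dQ}+\|f\|_\infty\big)\sqrt{\frac{\log(n_r/\delta(M,N))}{n_r}}.$$

The theorem makes no assumption on the solution or on the training algorithm.

### 3.3 Optimality of the Bounds (Theorem 3.3)

Let $n_b=n_r=n$. A *solver* is any measurable rule that knows $\mathcal L$ and $M$, sees the sample points and the exact values of $f$ and $g$ there, and returns a function $\hat u$. Define
$$\mathfrak M_n(M)=\sup_{\mathcal L}\ \inf_{\hat u}\ \sup_{u^*\in\mathcal U_M}\mathbb E\,R_D(\hat u),$$
where $\mathcal L$ ranges over the operators in Assumption 3.1, and $f,g$ are determined by $u^*$ through (1).

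**Theorem 3.3 (Minimax rate).** For all $k,q\ge1$ there are $c,d_0>0$, depending only on $k$ and $q$, with the following property. If $M_1\ge1$, $d\ge\max\{d_0,Q^2\}$ and $n\le d^q$, then
$$c\,r_n\le\mathfrak M_n(M)\le C\,r_n,\qquad r_n=K^2P^2Q^{k-1}\min\Big\{1,\frac{Q\log(2d)}n\Big\}.\tag{7}$$
The upper bound holds for all $M,d,n$. The lower bound holds for an operator with constant coefficients, which is elliptic when $k$ is even.

For the ball of radius $B$ in $\mathcal W^L(\Omega)$ and $n\ge L\log(2d)$, the rate is
$$K^2B^2L^k\,\frac{\log(2d)}n.$$
In this range, (4) with $m\ge n$ is optimal jointly in $K,B,L,d,n$ up to the factor $\log^3n$. The multi-stage solver in Appendix D.3 removes that factor.

### 3.4 $L_2$ Error Generalization Bound

Suppose, as in [1, Assumption 3.2], that $C_1\|u\|_{L_2(\Omega)}\le\|\mathcal Lu\|_{L_2(\Omega)}+\|u\|_{L_2(\partial\Omega)}$ for smooth $u$. Here the measures are normalized, and $C_1$ may depend on $\mathcal L$ and $d$. Applying this to $u_{\theta^*}-u^*$ gives
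$$\|u_{\theta^*}-u^*\|_{L_2(\Omega)}\le\sqrt2\,C_1^{-1}R_D(\theta^*)^{1/2}.$$
For $m\ge n=n_b=n_r$, (4) bounds the right side by $CC_1^{-1}KBL^{k/2}\sqrt{\varepsilon(n)}$. Up to logarithms this is $n^{-1/2}$, whereas the statistical term in [1] gives $n^{-1/4}$.

### 3.5 Comparing XPINN and PINN

Let $p_i=|\Omega_i|/|\Omega|$. Draw $n_{r,i}\ge3$ independent uniform points in $\Omega_i$, with $\sum_in_{r,i}=n_r$.

**Corollary 3.1.** Suppose $B_i=\|u^*\|_{\mathcal W^L(\Omega_i)}<\infty$ for each $i$. With probability at least $1-\delta$, every XPINN whose $i$-th network is normalized and has output norm at most $B_i$ satisfies
$$R_{D\cap\Omega}\le2\sum_ip_iR_{S\cap\Omega_i}+CK^2L^k\Big(\log(2d)\log^3n_r+\log\frac{N_D}\delta\Big)\sum_i\frac{p_iB_i^2}{n_{r,i}}.\tag{8}$$

The bound is uniform, so it covers any interface penalty. A PINN is the case $N_D=1$. With proportional sampling $n_{r,i}=p_in_r$, the comparison of the complexity terms becomes
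$$B^2\ \ \text{(PINN)}\qquad\text{versus}\qquad\sum_iB_i^2\ \ \text{(XPINN)}.$$
The weighted sum of cubes in [1] is replaced by a sum of squares, and the volumes cancel. By Cauchy–Schwarz, the best allocation up to rounding is $n_{r,i}\propto\sqrt{p_i}B_i$, which gives $(\sum_i\sqrt{p_i}B_i)^2$.

Theorem 3.2(a) gives the same comparison for trained networks, with each squared norm replaced by the value of $P^2Q^k$ for that network. These are comparisons of upper bounds.

## 4 Analytical Examples Based on Theorem 3.1

The examples in [1] use unions of line segments, on which restriction can lower the norm. Open subdomains behave differently.

**Proposition 4.1.** Every element of $\mathcal W^L(\Omega)$ is real analytic. Consequently, if $u^*\in\mathcal W^L(\Omega)$, then $\|u^*\|_{\mathcal W^L(\Omega_i)}=\|u^*\|_{\mathcal W^L(\Omega)}$ for every nonempty open $\Omega_i\subset\Omega$.

### 4.1 Case where XPINN Is Better

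Take $\sigma=\sin$, $L=2$, $\mathcal L=\Delta$ and
$$u^*(x)=\big(\sin x_1-2\sin(x_1/2)\big)\mathbf 1_{\{x_1>0\}}\in C^2(\overline\Omega).$$
Split the domain at $x_1=0$. The two norms are $0$ and at most $3$. Theorem 2.1 and (8) show that wide sub-networks minimizing the training residual under these constraints have residual test loss $O(\log^3n_r/n_r)$.

On the other hand, $f=\Delta u^*$ has a kink, while $\Delta\,\mathcal U_M$ is a compact set of smooth functions. For any fixed profile $M$, the residual test loss of a single PINN is therefore bounded away from zero, whatever the width and sample size.

### 4.2 Case where the XPINN Bound Is Worse

If $u^*\in\mathcal W^L(\Omega)$, then all $B_i$ equal $B$. Decomposition multiplies the complexity term by $N_D$ under proportional sampling, and by $(\sum_i\sqrt{p_i})^2\ge1$ under the best allocation. For such solutions the prior comparison never favors XPINN. The posterior comparison still may, because it depends only on networks that fit the solution approximately.

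## 5 Conclusion

For deep sine and tanh networks with bounded row norms, the statistical cost of each derivative is $\sqrt Q$, which is of order $\sqrt L$ in the tree-like space. This yields a width-independent prior bound of order $1/n$ up to logarithms, and a minimax rate that is exact up to constants.

The lower bound concerns $n\le d^q$, and we do not claim optimality when $d$ is fixed and $n\to\infty$. We have no matching lower bound for Lemma 3.2. As in [1], the prior bound assumes global minimization and widths exponential in the depth. Whether the regularized PINN itself needs any factor of $\log n$ remains open.

## Appendix A. Preliminary: Activations and Gaussian Complexity

Both activations are odd and have bounded derivatives of every order. Direct differentiation gives
$$|\sigma'|,|\sigma''|\le1,\qquad|\sigma'''|\le2,\qquad|\sigma''|\le2|\sigma|,\qquad(\sigma'')^2\le4\big(1-(\sigma')^2\big).\tag{A.1}$$
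On $[-1,1]$, the function $\rho=-\log\sigma'$ is nonnegative and satisfies $|\rho'|\le2|\sigma|$, since $\rho'$ is $\tan$ or $2\tanh$.

We also have $\sigma(t)^2\le t^2/(1+t^2/3)$. This is trivial for $t^2\ge3/2$. For smaller $t$ it follows from $\sin^{-2}t\ge t^{-2}+1/3$ and $|\tanh t|\le|\sin t|$.

Put $a_l=P_l\sqrt{3/Q_{l-1}}$ and $\tau_l=P_l\sqrt{3/Q_l}$. Then $a_1=M_1$, $\tau_l^2=a_l^2/(1+a_l^2/3)$ and $a_{l+1}=M_{l+1}\tau_l$. By induction,
$$|v|\le a_l\ \text{ for }v\in\mathcal N_l,\qquad|\sigma|\le\tau_l\ \text{ on }[-a_l,a_l].\tag{A.2}$$
Moreover,
$$\sum_{l<L}P_l\tau_l=\sqrt3\sum_{l<L}\frac{Q_l-Q_{l-1}}{\sqrt{Q_l}}\le2\sqrt{3Q}.\tag{A.3}$$

**Lemma A.1.**

(i) $\Gamma$ is subadditive and is unchanged by convex hulls and uniform closures. For a fixed function $a$, $\Gamma(a\mathcal F)\le\|a\|_\infty\Gamma(\mathcal F)$.

(ii) If $|F(s)-F(t)|^2\le\sum_j\lambda_j^2|s_j-t_j|^2$ on the product of the ranges of the classes $\mathcal F_j$, with $\lambda_j\ge0$, then $\Gamma(F(\mathcal F_1,\dots,\mathcal F_r))\le\sum_j\lambda_j\Gamma(\mathcal F_j)$.

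(iii) If $\mathcal F_1,\dots,\mathcal F_N$ are uniformly bounded by $b$, then $\Gamma(\bigcup_j\mathcal F_j)\le\max_j\Gamma(\mathcal F_j)+b\sqrt{2\log N}$.

*Proof.* Part (i) follows from the definition. Part (ii) is the Sudakov–Fernique comparison with the process $\sum_{i,j}\xi_{ij}\alpha_i\lambda_j\phi_j(x_i)$. In (iii), each of the $N$ suprema is a $b$-Lipschitz function of $\xi$, so it is $b$-sub-Gaussian about its mean. The maximal inequality for sub-Gaussian variables finishes the proof. See [20] for these Gaussian inequalities. ∎

The next lemma is [14, Theorem 1] for the squared loss, after taking square roots and enlarging the confidence term.

**Lemma A.2 (Srebro, Sridharan and Tewari).** Let $\mathcal F$ be a symmetric class with $\operatorname{Rad}(\mathcal F;S)\le\mathfrak r$ for every sample of size $n\ge3$. Suppose $|\phi-f|\le b$ for all $\phi\in\mathcal F$. Let $\mu_n$ be the empirical measure of $n$ independent draws from $\mu$. With probability at least $1-\delta$, every $\phi\in\mathcal F$ satisfies
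$$\|\phi-f\|_{L^2(\mu)}\le\|\phi-f\|_{L^2(\mu_n)}+C\Big(\mathfrak r\log^{3/2}n+b\sqrt{\frac{\log(n/\delta)}n}\Big),$$
with an absolute constant $C$.

## Appendix B. Proofs of the Barron Space Results

### B.1 Proof of Theorem 2.1

We use (5), which is proved independently in Appendix C. By scaling and density, we may take all $M_l=1$ and $u\in\mathcal N_L$. For $v\in\mathcal N_l$, (5), (A.1) and (A.2) give
$$\|\nabla^jv\|_1\le b_{j,l}:=Cl^{(j-1)/2},\qquad|\sigma^{(r)}|\le Cl^{(r-3)/2}\ \text{ on }[-a_l,a_l],\tag{B.1}$$
for $0\le j\le k$ and $2\le r\le k+1$.

**The random network.** Since $\sigma(\mathcal N_l)$ is symmetric, each $v\in\mathcal N_{l+1}$ can be written as $\mathbb E\sigma(w)$, with $w$ a finitely supported random element of $\mathcal N_l$. Fix one such representation for each $v$.

On $\mathcal N_1$, set $\hat v=v$. On $\mathcal N_{l+1}$, let $\hat v$ be the average of $m$ independent copies of $\sigma(\hat w)$, where $w$ is drawn first and $\hat w$ second. Both $\hat v$ and its summands lie in $\mathcal N_{l+1}$, and $\hat u$ has the required widths.

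Fix $x$. For a random tensor $T$, let $\|T\|_*=\sup(\mathbb E\langle A,T\rangle^2)^{1/2}$ over deterministic $A$ with $\|A\|_\infty\le1$. Then $\|\mathbb ET\|_1\le\|T\|_*$. At the point $x$, define
$$e_{j,l}=\sup_{v\in\mathcal N_l}\|\nabla^j(\hat v-v)\|_*,\qquad\beta_{j,l}=\sup_{v\in\mathcal N_l}\|\nabla^j(\mathbb E\hat v-v)\|_1.$$
Both vanish for $l=1$. Independence gives $\operatorname{Var}\langle A,\nabla^j\hat v\rangle\le b_{j,l}^2/m$, so
$$e_{j,l}\le\beta_{j,l}+b_{j,l}/\sqrt m.\tag{B.2}$$
We show by induction on $j$ that $e_{j,l}\le Cl^{j/2}/\sqrt m$ for all $l$.

**The case $j=0$.** For $w\in\mathcal N_l$, Taylor's formula gives
$$|\mathbb E\sigma(\hat w)-\sigma(\mathbb E\hat w)|\le Cl^{-1/2}\operatorname{Var}\hat w\le Cl^{-3/2}/m.$$
Since $\sigma$ is 1-Lipschitz, $\beta_{0,l+1}\le\beta_{0,l}+Cl^{-3/2}/m$. Hence $\beta_{0,l}\le C/m$, and (B.2) gives the claim.

**The case $j\ge1$.** By Faà di Bruno's formula and telescoping,
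$$\nabla^j\sigma(\hat w)-\nabla^j\sigma(w)=\sigma'(w)\nabla^j(\hat w-w)+E.$$
Up to permutations of indices, $E$ is a sum of at most $C$ terms of the two forms
$$\big(\sigma^{(r)}(\hat w)-\sigma^{(r)}(w)\big)\,\nabla^{j_1}\hat w\otimes\dots\otimes\nabla^{j_r}\hat w\qquad(r\ge1),$$
$$\sigma^{(r)}(w)\,\nabla^{j_1}(\hat w-w)\otimes\nabla^{j_2}w_2\otimes\dots\otimes\nabla^{j_r}w_r\qquad(r\ge2).$$
Here $j_i\ge1$, $\sum_ij_i=j$ and $w_i\in\{w,\hat w\}$. By (B.1), a term of the first form has $\|\cdot\|_*$-norm at most
$$Cl^{(r-2)/2}\,e_{0,l}\,l^{(j-r)/2}\le Cl^{j/2-1}/\sqrt m.$$

For the second form, expand each $\hat w$ among $w_2,\dots,w_r$ as the average of its summands. In each resulting product, the last $r-1$ factors involve at most $r-1$ summands. Replace those summands, in the first factor only, by fresh independent copies. This changes the first factor by at most $2rb_{j_1,l}/m$ in $\ell_1$, preserves its law, and makes it independent of the other factors. Conditioning on the other factors and using $j_1<j$, we bound the norm of the term by
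$$Cl^{(r-3)/2}\Big(e_{j_1,l}+\frac{2rb_{j_1,l}}m\Big)\prod_{i\ge2}b_{j_i,l}\le Cl^{j/2-1}/\sqrt m.$$

Given $w$, the factor $\sigma'(w)$ is deterministic and has modulus at most one. Therefore $\beta_{j,l+1}\le\beta_{j,l}+Cl^{j/2-1}/\sqrt m$. Summing over $l$ and applying (B.2) completes the induction.

It follows that $\mathbb E|\mathcal L(\hat u-u)(x)|^2\le CK^2L^k/m$ and $\mathbb E|(\hat u-u)(x)|^2\le C/m$ for every $x$. Integrate against $\mu$ and $\mu'$, and choose a realization whose total error is at most the mean. ∎

### B.2 Proof of Proposition 4.1

On the strip $|\operatorname{Im}t|\le1/2$ we have $|\sigma'(t)|\le2$. Hence $|\operatorname{Im}\sigma(t)|\le2|\operatorname{Im}t|$ and $|\sigma(t)|\le2$ there. By induction over the layers, every network with row norms at most one is holomorphic and bounded by $2$ on $\{z\in\mathbb C^d:\|\operatorname{Im}z\|_\infty<2^{-L}\}$.

By Montel's theorem, uniform limits of such networks have holomorphic extensions too. Two elements of $\mathcal W^L(\Omega)$ that agree on a nonempty open set therefore coincide. ∎

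## Appendix C. Proofs of Rademacher Complexity

### C.1 Row Norms: Proof of Lemma 3.1

It suffices to treat $\mathcal N_L$, since the bounds pass to limits in $C^j$. Put $\gamma=\sqrt{2\log(2d+2)}$.

**Step 1: network values.** The class $\mathcal N_1$ is the convex hull of $2d+2$ functions bounded by $M_1$. Since $\sigma$ is odd, $\operatorname{aconv}\sigma(\mathcal N_l)=\operatorname{conv}\sigma(\mathcal N_l)$. Lemma A.1 gives
$$\Gamma(\mathcal N_l)\le\gamma P_l.\tag{C.1}$$
This is the first bound in (6). The case $j=0$ of (5) is (A.2).

**Step 2: products of first derivatives.** For a scalar class $H$, define
$$\nu(H)=\sup_{\phi\in H}\|\phi\|_\infty+\frac{\Gamma(H)}{\gamma\sqrt Q}.$$
Lemma A.1(ii), applied to $F(s,t)=st$, gives $\nu(HH')\le\sqrt2\,\nu(H)\nu(H')$. Using this once per layer would lose a factor exponential in $L$. We prove instead that
$$\nu(\Pi_{i,l})\le C,\qquad\text{where }\Pi_{i,l}=\prod_{i<t<l}\sigma'(\mathcal N_t),\quad0\le i<l\le L.\tag{C.2}$$

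Call a layer $t$ in this product *small* if $a_t\le1$. The class $\mathcal F_0=\sum_{t\text{ small}}\rho(\mathcal N_t)$ is nonnegative, and $\rho$ is $2\tau_t$-Lipschitz on $[-a_t,a_t]$. By (C.1) and (A.3),
$$\Gamma(\mathcal F_0)\le2\gamma\sum_tP_t\tau_t\le4\gamma\sqrt{3Q}.$$
List the other layers as $t_1>t_2>\dots>t_r$. Each satisfies $3P_t^2>Q_{t-1}$, and hence $Q_{t-1}<\frac34Q_t$. It follows that $P_{t_s}^2\le Q_{t_s}\le(3/4)^{s-1}Q$.

Now $\Pi_{i,l}=F(\mathcal F_0,\mathcal N_{t_1},\dots,\mathcal N_{t_r})$, where $F(y)=e^{-y_0}\prod_{s\ge1}\sigma'(y_s)$. All partial derivatives of $F$ are bounded by one when $y_0\ge0$. Since $\sum_{s\ge0}(s+1)^{-2}\le2$, Cauchy–Schwarz shows that Lemma A.1(ii) applies with $\lambda_s=\sqrt2(s+1)$. Thus
$$\Gamma(\Pi_{i,l})\le\sqrt2\,\gamma\sqrt Q\Big(4\sqrt3+\sum_{s\ge1}(s+1)(3/4)^{(s-1)/2}\Big).$$
The class $\Pi_{i,l}$ is bounded by one, so (C.2) follows.

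**Step 3: a size for tensor-valued classes.** Let $e_\alpha$, $\alpha\in[d]^j$, be the coordinate tensors, and put $[H]=\operatorname{aconv}\{\phi e_\alpha:\phi\in H,\ \alpha\in[d]^j\}$. For a class $\mathcal T$ of $j$-tensor fields, define
$$\mathsf s(\mathcal T)=\inf\Big\{\sum_i\nu(H_i):\ \mathcal T\subset\sum_i[H_i]\Big\},$$
where the sums are finite. This size is homogeneous and subadditive. It is unchanged by aconv and by permutations of indices. From $[H]\otimes[H']\subset[HH']$ we get
$$\mathsf s(\mathcal T\otimes\mathcal T')\le\sqrt2\,\mathsf s(\mathcal T)\,\mathsf s(\mathcal T'),\qquad\mathsf s(H\mathcal T)\le\sqrt2\,\nu(H)\,\mathsf s(\mathcal T).\tag{C.3}$$
The class $\langle A_j,[H]\rangle$ is the convex hull of the $2d^j$ classes $\pm(A_j)_\alpha H$. Using Lemma A.1(iii), we obtain for $j\ge1$
$$\sup_{T\in\mathcal T}\|T(x)\|_1\le\mathsf s(\mathcal T),\qquad\Gamma(\langle A_j,\mathcal T\rangle)\le K\gamma\sqrt{jQ}\;\mathsf s(\mathcal T).\tag{C.4}$$

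**Step 4: induction on the order.** Let $\mathcal T_{j,l}=P_l^{-1}\nabla^j\mathcal N_l$. We claim that
$$\mathsf s(\mathcal T_{j,l})\le C_jQ^{(j-1)/2}\qquad(j\ge1,\ l\le L).\tag{C.5}$$
Faà di Bruno's formula gives
$$\mathcal T_{j,l+1}\subset\operatorname{aconv}\big(\sigma'(\mathcal N_l)\mathcal T_{j,l}\big)+\operatorname{aconv}\mathcal E_{j,l},\qquad\mathcal E_{j,l}=\sum_{|\pi|\ge2}P_l^{|\pi|-1}\sigma^{(|\pi|)}(\mathcal N_l)\bigotimes_{I\in\pi}\mathcal T_{|I|,l}.$$
Here $\pi$ runs over the partitions of $[j]$, and each tensor factor carries the indices of its block. Iterating the inclusion yields
$$\mathcal T_{j,l}\subset\operatorname{aconv}(\Pi_{0,l}\mathcal T_{j,1})+\sum_{1\le i<l}\operatorname{aconv}(\Pi_{i,l}\mathcal E_{j,i}).$$
For $j=1$ the sum vanishes and $\mathsf s(\mathcal T_{1,1})\le1$, so (C.2) gives the claim.

For $j\ge2$ we have $\mathcal T_{j,1}=\{0\}$. For $i<L$, (A.1), (A.2) and (C.1) imply
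$$\nu(\sigma''(\mathcal N_i))\le2\tau_i+2P_i/\sqrt Q\le4\tau_i,\qquad\nu(\sigma^{(r)}(\mathcal N_i))\le C_r\quad(r\ge3).$$
By (C.2), (C.3) and the induction hypothesis,
$$\mathsf s(\mathcal T_{j,l})\le C_j\Big(Q^{(j-2)/2}\sum_{i<L}P_i\tau_i+\sum_{r=3}^jQ^{(j-r)/2}\sum_{i<L}P_i^{r-1}\Big).$$
The first sum is bounded by (A.3). For $r\ge3$ we have $\sum_{i<L}P_i^{r-1}\le Q^{(r-1)/2}$. This proves (C.5).

Finally, (C.4) and (C.5) give (5). Summing the complexity bounds over $0\le j\le k$ gives the second bound in (6). ∎

### C.2 Spectral Norms: Proof of Lemma 3.2

Put $V^l=W^l/M_l$ and $\sigma_l(t)=\sigma(P_lt)/P_l$. Then
$$u_\theta/P=V^L\sigma_{L-1}\big(\cdots\sigma_1(V^1\bar x)\big).$$
Call a scalar function $G$ a *chain* if it alternates linear maps of norm at most one with distinct activations from $\sigma_1,\dots,\sigma_{L-1}$.

**Step 1: derivatives of a chain.** We show that
$$\|\nabla G\|\le1,\qquad\|\nabla^2G\|_F\le2\sqrt Q,\qquad\|\nabla^2G(y)-\nabla^2G(y')\|_F\le14Q\|y-y'\|.\tag{C.6}$$
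The first bound is immediate. Let $y_i$ be the input of $\sigma_i$, let $J_i=\partial y_i/\partial y$, and let $\omega_i$ be the gradient of $G$ with respect to the output of $\sigma_i$. Put $\Phi_i=\operatorname{diag}\sigma'(P_iy_i)$ and $\Psi_i=\operatorname{diag}\sigma''(P_iy_i)$. Then $\|J_i\|_2\le1$, $\|\omega_i\|\le1$, and
$$\nabla^2G=\sum_iP_i\,J_i^{\top}\operatorname{diag}(\Psi_i\omega_i)J_i.\tag{C.7}$$

Each step of backpropagation multiplies $\omega_i$ by $\Phi_i$ and then by a contraction. By (A.1), $\|\Psi_i\omega\|^2\le4(\|\omega\|^2-\|\Phi_i\omega\|^2)$. Telescoping and Cauchy–Schwarz show that any solution of this recursion, started at any layer from a vector of norm $a$, satisfies
$$\sum_iP_i\|\Psi_i\omega_i\|\le2a\sqrt Q.\tag{C.8}$$
This proves the second bound.

For the third, differentiate (C.7) in a unit direction, denoted by a dot. There are three contributions.

- The second bound, applied to the chains $z\cdot y_i$ with $\|z\|=1$, gives $\|\dot J_i\|_2\le2\sqrt Q$. The terms containing $\dot J_i$ total at most $8Q$.
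- Since $\|\dot\Psi_i\|_2\le2P_i$, the terms containing $\dot\Psi_i$ total at most $2Q$.
- The vectors $\dot\omega_i$ solve the same recursion from zero, with added sources of norm at most $P_i\|\Psi_i\omega_i\|$. These norms sum to at most $2\sqrt Q$. By superposition and (C.8), the terms containing $\dot\omega_i$ total at most $4Q$.

This proves (C.6).

**Step 2: changing one layer.** We may take $A_2$ symmetric. Fix $l$ and write $u_\theta/P=G(Vz(x))$, where $V=V^l$, $z$ is the output of the preceding layers, and $G$ is a chain. Let $J$ be the Jacobian of $z$, let $X=JA_2J^\top$, and let $\zeta=(\mathcal L-A_0)z$, taken componentwise. The contraction property and (C.6) give
$$\|z\|\le\sqrt{d+1},\qquad\|X\|_F\le\kappa,\qquad\|\zeta\|\le\kappa(1+2\sqrt Q).$$
By the chain rule,
$$\mathcal Lu_\theta/P=A_0G(Vz)+\nabla G(Vz)\cdot V\zeta+\langle\nabla^2G(Vz),VXV^\top\rangle.$$
This gives the uniform bound in the lemma.

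Replace $V$ by another contraction $V'$. By (C.6), the right side changes by at most $C\|(V-V')Y(x)\|_F$, where
$$Y(x)=\big[\,\kappa Qz,\ \zeta,\ \sqrt Q\,X\,\big].$$
The matrix $Y(x)$ depends only on the preceding layers. Its concatenation $\mathbf Y$ over the sample satisfies $\|\mathbf Y\|_F\le b:=C\kappa Q\sqrt{dn}$.

**Step 3: covering.** By [13, Lemma 3.2], the set $\{V\mathbf Y:\|V\|_{2,1}\le N_l\}$ has a Frobenius $\epsilon_l$-cover of log-cardinality at most $\lceil N_l^2b^2/\epsilon_l^2\rceil\log(2h^2)$. After doubling the radius, we may cover the admissible matrices using admissible centers. One center suffices when $\epsilon_l\ge N_lb$, so the ceiling costs at most a factor two.

Replace the layers in the order $1,\dots,L$, each time using the cover determined by the layers already replaced. The errors add by Step 2. Taking $\epsilon_l$ proportional to $N_l^{2/3}$ shows that the sample values of $\mathcal L\mathcal F$ have a Euclidean $t$-cover of log-cardinality at most
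$$H(t)=CP^2b^2\bar N^2t^{-2}\log(2h^2).$$
These vectors have norm at most $R=CPb$. Dudley's inequality gives
$$\operatorname{Rad}(\mathcal L\mathcal F;S)\le\frac{4\alpha}{\sqrt n}+\frac{12}n\int_\alpha^R\sqrt{H(t)}\,dt.$$
The choice $\alpha=R/\sqrt n$ proves the lemma. ∎

## Appendix D. Proofs of Main Results

### D.1 Proofs of Theorem 3.1 and Corollary 3.1

Apply Theorem 2.1 to $u^*$ and the two empirical measures, and pad the resulting network with zeros. Comparing $\theta^*$ with this network gives
$$R_S(\theta^*)+\lambda\|W^{*L}\|_{1,\infty}^2\le CK^2B^2L^k/m+\lambda B^2\le C\lambda B^2.$$
So for every sample, both $u_{\theta^*}$ and $u^*$ lie in the fixed class $\mathcal U=\mathcal U_{(1,\dots,1,CB)}$.

By Lemma 3.1, Lemma A.2 applies to $\mathcal L\,\mathcal U$ with
$$\mathfrak r=CKBL^{k/2}\sqrt{\log(2d)/n_r},\qquad b=CKBL^{(k-1)/2}.$$
It applies to $\mathcal U$ on the boundary with $\mathfrak r=CB\sqrt{\log(2d)/n_b}$ and $b=CB$. Using failure probability $\delta/2$ for each proves (3). Squaring gives (4).

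For the corollary, apply Lemma A.2 on each $\Omega_i$ to $\mathcal L\,\mathcal U_{(1,\dots,1,B_i)}$, with failure probability $\delta/N_D$. Square, multiply by $p_i$, and sum. ∎

### D.2 Proof of Theorem 3.2

For fixed $M$, or fixed $(M,N)$, each inequality follows from Lemma A.2 and Lemma 3.1 or 3.2, with failure probability $\delta(M)$ or $\delta(M,N)$. Since $\sum_{j\ge1}1/(j(j+1))=1$, these probabilities sum to $\delta$. A union bound, as in [1], finishes the proof. ∎

### D.3 Proof of Theorem 3.3: Upper Bound

Let
$$\langle u,v\rangle_D=\mathbb E_\Omega[\mathcal Lu\,\mathcal Lv]+\mathbb E_{\partial\Omega}[uv],$$
so that $R_D(u)=\|u-u^*\|_D^2$. By (5), the zero solver has loss at most $CK^2P^2Q^{k-1}$. Put $\Gamma_0^2=\Gamma(\mathcal L\,\mathcal U_M)^2+\Gamma(\mathcal U_M)^2$. By (6), it remains to find a solver with expected loss $O(\Gamma_0^2/n)$.

Let $T=\lfloor\log_2(n+1)\rfloor$. For $t=1,\dots,T$, take disjoint batches of $2^{t-1}$ residual points and $2^{t-1}$ boundary points. Let $\langle\cdot,\cdot\rangle_t$ be the empirical version of $\langle\cdot,\cdot\rangle_D$ on batch $t$. Starting from $u_0=0$, choose
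$$u_t\in\operatorname*{arg\,min}_{u\in\mathcal U_M}\Big\{\|u-u_{t-1}\|_D^2-2\langle u-u_{t-1},\,u^*-u_{t-1}\rangle_t\Big\}.$$
The first term requires only the known operator. The second uses $u^*$ only through the sampled values of $f$ and $g$. Compactness of $\mathcal U_M$ in $C^k$ provides a measurable minimizer.

Put $e=u^*-u_{t-1}$ and $Z(u)=\langle u,e\rangle_t-\langle u,e\rangle_D$. Up to a term independent of $u$, the objective equals $\|u-u^*\|_D^2-2Z(u)$. Comparison with $u^*$ gives
$$\|u_t-u^*\|_D^2\le2\sup_{u\in\mathcal U_M}Z(u)-2Z(u^*).$$

Condition on the earlier batches, so that $e$ is fixed and $\mathbb EZ(u^*)=0$. Symmetrize, replace the signs by Gaussians, and use the sample values of $\mathcal Le$ and $e$ as the weights in Definition 3.1. Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E\sup_uZ(u)\le\sqrt{2\pi}\,\Gamma_0\,\|e\|_D\,2^{-(t-1)/2}.$$
Thus $E_t=\mathbb E\|u_t-u^*\|_D^2$ satisfies $E_t\le6\Gamma_0\sqrt{2^{-(t-1)}E_{t-1}}$.

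Taking a single point in Definition 3.1 shows that $E_0\le\frac\pi2\Gamma_0^2$. By induction, $E_t\le144\,\Gamma_0^2\,2^{-t}$. Hence $E_T\le288\,\Gamma_0^2/n$. ∎

### D.4 Proof of Theorem 3.3: Lower Bound

A single noiseless observation can distinguish all members of a finite family, so a packing alone gives no lower bound. We use convexity to let smaller copies of the packing act as noise.

**Lemma D.1.** Let $\mathcal U$ be an absolutely convex subset of a seminormed space. Suppose $v_1,\dots,v_N\in\mathcal U$ and $R\ge1$ satisfy
$$\|v_a\|\le R\epsilon,\qquad\|v_a-v_b\|\ge\epsilon\ \ (a\ne b),\qquad\log N\ge4n\log(9R).$$
Let $\Lambda$ be a random linear map into $\mathbb R^n$ whose law does not depend on the target. Then every estimator $\hat u=\hat u(\Lambda,\Lambda u)$ satisfies $\sup_{u\in\mathcal U}\mathbb E\|\hat u-u\|^2\ge\epsilon^2/18$.

*Proof.* Put $\vartheta=1/(9R)$ and $u(z)=\sum_az_av_a$. Let $Z_0$ be uniform on the Euclidean ball of radius $N^{-1/2}$ in $\mathbb R^N$. Let $\iota_1,\iota_2,\dots$ be uniform on $[N]$, with all these variables independent of each other and of $\Lambda$. Define
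$$Z_j=(1-\vartheta)e_{\iota_j}+\vartheta Z_{j-1}.$$
Then $\|Z_j\|_1\le1$, so $u(Z_j)\in\mathcal U$ and $\|u(Z_j)\|\le R\epsilon$.

Fix $\Lambda$. Observing $\Lambda u(z)$ is equivalent to observing the orthogonal projection of $z$ onto a subspace of some dimension $n'\le n$. If $n'=0$, the observation carries no information. Otherwise, let $H_j$ be the differential entropy of the projection of $Z_j$. It is finite, because this projection has bounded support and bounded density. Given $\iota_j$, the projection has entropy $H_{j-1}+n'\log\vartheta$. Therefore
$$I\big(\iota_j;\Lambda u(Z_j)\big)=H_j-H_{j-1}+n'\log(9R).$$

The entropy $H_j$ is at most the log-volume of the unit ball of $\mathbb R^{n'}$. By rotational invariance, $H_0$ depends only on $N$ and $n'$. So $H_j-H_0\le C_N$, uniformly in $j$ and $\Lambda$. Sum the identity over $j\le J$, where $J\ge C_N$, and average over $\Lambda$. For some deterministic $j$,
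$$I\big(\iota_j;\Lambda u(Z_j)\mid\Lambda\big)\le n\log(9R)+1.$$
Since $1+\log2\le\log9$, Fano's inequality shows that every guess of $\iota_j$ fails with probability at least $1/2$.

The target $u(Z_j)$ lies within $\epsilon/9$ of $(1-\vartheta)v_{\iota_j}$, and these centers are at least $8\epsilon/9$ apart. An estimate with error below $\epsilon/3$ therefore identifies $\iota_j$. Hence the expected squared error is at least $\frac12(\epsilon/3)^2$. ∎

We build the packing from the network with one neuron per layer,
$$\psi(t)=M_L\sigma\big(M_{L-1}\cdots\sigma(M_1t)\big),\qquad\chi(t)=\frac{\sqrt Q}P\,\psi\Big(\frac t{\sqrt Q}\Big).$$

**Lemma D.2.** We have $|\chi^{(j)}|\le C_j$ on $[-\sqrt Q,\sqrt Q]$. If $M_1\ge1$, then $|\chi^{(2j+1)}(0)|\ge c_j>0$. The constants depend only on $j$.

*Proof.* The first claim is (5) with $d=1$.

For the second, the function $\tilde\sigma(t)=-\mathrm i\,\sigma(\mathrm it)$ is $\sinh t$ or $\tan t$. Thus $\tilde\sigma(t)=\sum_js_jt^{2j+1}$, with $s_0=1$ and all $s_j>0$. Put $\varphi_0(t)=t$ and $\varphi_l=\tilde\sigma(P_l\varphi_{l-1})/P_l$, so that $-\mathrm i\,\psi(\mathrm it)=P\varphi_{L-1}(t)$.

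Let $c_{j,l}\ge0$ be the coefficient of $t^{2j+1}$ in $\varphi_l$. Then $c_{0,l}=1$, and positivity gives, for $j\ge1$,
$$c_{j,l}-c_{j,l-1}\ge\max\{s_jP_l^{2j},\ s_1P_l^2c_{j-1,l-1}\}.$$
With $q_l=Q_l-3$ we also have
$$q_l^j-q_{l-1}^j\le j2^{j-1}\max\{P_l^{2j},\ P_l^2q_{l-1}^{j-1}\}.$$
Induction on $j$ and summation over $l$ give $c_{j,l}\ge c_j'q_l^j$. If $M_1\ge1$, then $q_{L-1}\ge Q/4$. The claim follows from $|\chi^{(2j+1)}(0)|=(2j+1)!\,c_{j,L-1}Q^{-j}$. ∎

We now prove the lower bound in (7). Constants may depend on $k$ and $q$, and $L^2$ and $L^4$ norms refer to the uniform distribution on $\Omega$.

**Step 1: the operator.** Fix an integer $p>q$ with $k+p$ even, and let $r=\lfloor Q\rfloor\le\sqrt d$. For large $d$, choose the following disjoint sets of coordinates:

- a set $I$ of size $r$;
- $r$ groups, each of size $b=\lfloor d/(3r)\rfloor\ge\lfloor\sqrt d/3\rfloor$;
- a set $I'$ of size $\lfloor d/3\rfloor$.

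Let $\partial_*=\sum_{i\in I}\partial_i$. For odd $k$, take $\mathcal L=\frac K2\partial_*^k$. For even $k$, take the elliptic operator $\mathcal L=\frac K2(\partial_*^k+\Delta^{k/2})$. Both satisfy Assumption 3.1.

**Step 2: building blocks.** For a set $E$ of $r$ coordinates, write $X_E=r^{-1/2}\sum_{i\in E}x_i$. Let $E$ contain one coordinate from each group, and let $J\subset I'$ have $p$ elements. For a constant $0<\eta\le1/(p+2)$ chosen below, define
$$U_{J,E}(x)=2^{-p}\sum_{\epsilon\in\{\pm1\}^J}\Big(\prod_{i\in J}\epsilon_i\Big)\,\psi\Big(\frac\eta{\sqrt Q}\Big(X_I+X_E+\sum_{i\in J}\epsilon_ix_i\Big)\Big).$$
Each argument has the form $w\cdot x$ with $\|w\|_1\le\eta(p+2)\le1$. Hence $U_{J,E}\in\mathcal N_L$.

All these vectors $w$ have the same Euclidean norm, and they all satisfy $\sum_{i\in I}w_i=\eta\sqrt{r/Q}\ge\eta/2$. Therefore $\mathcal L[\psi(w\cdot x)]=\beta\,\chi^{(k)}(\sqrt Q\,w\cdot x)$, with a common constant
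$$\beta\ge\tfrac12(\eta/2)^kKPQ^{(k-1)/2}.$$
Apply the fundamental theorem of calculus once for each $i\in J$. With $x_J=\prod_{i\in J}x_i$ and $\zeta$ uniform on $[-1,1]^J$, we get
$$\mathcal LU_{J,E}=\beta\eta^p\,x_J\,\mathbb E_\zeta\,\chi^{(k+p)}\Big(\eta\Big(X_I+X_E+\sum_{i\in J}\zeta_ix_i\Big)\Big).\tag{D.1}$$
This function is bounded by $C\beta$. It is odd in each coordinate of $J$ and does not depend on the other coordinates of $I'$. Functions with different $J$ are therefore orthogonal in $L^2$.

**Step 3: separation.** Put $Z=X_E-X_{E'}$. By (D.1),
$$\mathcal L(U_{J,E}-U_{J,E'})=\beta\eta^{p+1}x_JZ\,\Theta,$$
where $\Theta$ is an average of values of $\chi^{(k+p+1)}$ at points of $[-\sqrt Q,\sqrt Q]$. Lemma D.2 gives
$$|\Theta-\chi^{(k+p+1)}(0)|\le C\eta\,(|X_I|+|X_E|+|X_{E'}|+p).$$
Every linear form $\ell$ satisfies $\|\ell\|_{L^4}\le3^{1/4}\|\ell\|_{L^2}$. Also $\|x_JZ\|_{L^2}=3^{-p/2}\|Z\|_{L^2}$. By Hölder's inequality,
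$$\|x_JZ\Theta\|_{L^2}\ge\big(3^{-p/2}|\chi^{(k+p+1)}(0)|-C\eta\big)\|Z\|_{L^2}.$$
The order $k+p+1$ is odd. By Lemma D.2, we can fix $\eta=\eta(k,q)$ so that the bracket is at least a positive constant. Since $\|Z\|_{L^2}^2=|E\triangle E'|/(3r)$,
$$\|\mathcal L(U_{J,E}-U_{J,E'})\|_{L^2}^2\ge c\beta^2\,|E\triangle E'|/r.\tag{D.2}$$

**Step 4: the packing.** Take distinct $p$-element sets $J_1,\dots,J_s\subset I'$ and consider the functions
$$v=\frac1s\sum_{i=1}^sU_{J_i,E_i}\in\mathcal N_L.$$
A tuple $(E_1,\dots,E_s)$ is a word of length $sr$ over an alphabet of size $b$. A Hamming ball of radius $sr/2$ contains at most $2^{sr}b^{sr/2}$ words. Greedy selection gives $N\ge(\sqrt b/2)^{sr}$ words at mutual distance at least $sr/2$. For large $d$, this means $\log N\ge c\,sr\log d$.

By orthogonality and (D.2), the corresponding functions satisfy
$$\|\mathcal Lv\|_{L^2}\le C\beta/\sqrt s,\qquad\|\mathcal L(v-v')\|_{L^2}\ge c\beta/\sqrt s\quad(v\ne v').$$

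The solver observes $2n$ linear functionals of $u^*$, chosen independently of $u^*$. Set $s=\lceil C'n/(r\log d)\rceil$, with $C'$ so large that the cardinality condition of Lemma D.1 holds for $2n$ measurements. Since $n\le d^q$ and $p>q$, we have $s\le\binom{\lfloor d/3\rfloor}p$ for $d\ge d_0(k,q)$, so the sets $J_i$ exist.

Apply Lemma D.1 with the seminorm $\|\mathcal Lu\|_{L^2}$. It gives
$$\mathfrak M_n(M)\ge\frac{c\beta^2}s\ge cK^2P^2Q^{k-1}\min\Big\{1,\frac{Q\log(2d)}n\Big\}.\qquad∎$$

## Appendix E. Related Work

### E.1 Rademacher Complexity of Neural Networks

Width-independent bounds for network *values* under row-norm or path-norm constraints appear in [9, 11, 12]. Nakhleh and Nowak [10] extend them to deep variation spaces with general activations. The bound (C.1) and the rules in Lemma A.1 are standard; see [20, 21]. Dick, Feischl and Zehetgruber [19] bound derivatives of tanh networks with random weights, whereas (5) is a worst-case estimate.

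The new ingredients of Lemma 3.1 are the depth-independent product estimate (C.2) and its propagation to derivatives of every order. The covering scheme in Lemma 3.2 is that of Bartlett, Foster and Telgarsky [13], which [1] adapted to PINNs. Our gain comes from (C.6) and from changing one layer at a time.

### E.2 Theory on PINNs

Luo and Yang [4] proved prior and posterior bounds for two-layer PINNs. The multi-layer setting, the regularization argument and the method of comparing XPINNs with PINNs come from [1]. That analysis was carried over to gated decompositions in [22]. The fast rates in [5, 6] concern different function classes and are not special cases of our theorems. The bound in [8] covers nonlinear operators, but it diverges as the mollified residual approaches the pointwise one.

### E.3 Noiseless Estimation

Theorem 2.1 uses Maurey's sampling method, applied recursively as in [1, 9]. The passage from Rademacher complexity to fast rates is due to Srebro, Sridharan and Tewari [14]. Chen, Long and Wu [15] study estimation in two-layer Barron-type spaces.

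Estimating successive residuals on batches of doubling size, as in Appendix D.3, follows Krieg's multilevel method for $L^2$ approximation [16]. The geometric superposition in Lemma D.1 adapts an idea of Do Ba, Indyk, Price and Woodruff [17] from sparse recovery. Kunsch and Wnuk [18] give sharp bounds for the related non-adaptive approximation problem in sequence spaces.

## References

1. Z. Hu, A. D. Jagtap, G. E. Karniadakis, K. Kawaguchi. When do extended physics-informed neural networks (XPINNs) improve generalization? *SIAM J. Sci. Comput.* 44 (2022), A3158–A3182. arXiv:2109.09444.
2. M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378 (2019).
3. A. D. Jagtap, G. E. Karniadakis. Extended physics-informed neural networks (XPINNs). *Commun. Comput. Phys.* 28 (2020).
4. T. Luo, H. Yang. Two-layer neural networks for partial differential equations: optimization and generalization theory. arXiv:2006.15733.
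5. Y. Lu, H. Chen, J. Lu, L. Ying, J. Blanchet. Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality. arXiv:2110.06897.
6. X. Xu, Y. Li, Z. Huang. Refined generalization analysis of the Deep Ritz Method and physics-informed neural networks. *ICML* 2025. arXiv:2401.12526.
7. S. Andre-Sloan, D. Kumar, A. F. Frangi, A. Mukherjee. Generalization bounds for physics-informed neural networks for the incompressible Navier–Stokes equations. arXiv:2603.23072.
8. Y. Hashimoto, T. Iwata. Unified generalization analysis for physics informed neural networks. arXiv:2605.13260.
9. W. E, S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623.
10. J. Nakhleh, R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.
11. N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT* 2018.
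12. A. R. Barron, J. M. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800.
13. P. L. Bartlett, D. J. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS* 2017.
14. N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NeurIPS* 2010.
15. H. Chen, J. Long, L. Wu. A duality framework for analyzing random feature and two-layer neural networks. arXiv:2305.05642.
16. D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.* 49 (2019).
17. K. Do Ba, P. Indyk, E. Price, D. P. Woodruff. Lower bounds for sparse recovery. *SODA* 2010, 1190–1197.
18. R. J. Kunsch, M. Wnuk. Sharp bounds for non-adaptive randomized approximation of high-dimensional vectors. arXiv:2608.00148.
19. J. Dick, M. Feischl, F. Zehetgruber. High probability derivative bounds for random tanh neural networks on a hypercube. arXiv:2608.26526.
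20. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
21. P. L. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *J. Mach. Learn. Res.* 3 (2002).
22. Z. Hu, A. D. Jagtap, G. E. Karniadakis, K. Kawaguchi. Augmented physics-informed neural networks (APINNs). *Eng. Appl. Artif. Intell.* 126 (2023), 107183.
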